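# Memory Spectra and the Complexity of Robust PATL Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust model checking of Probabilistic Alternating-time Temporal Logic (PATL), as defined by Berthon, Katoen, Mittelmann and Murano, asks whether a formula holds under every admissible valuation of the transition probabilities. Coalitions use automata with $b$ memory states, which may depend on the valuation. We show that the number $b$ alone can carry the whole difficulty of this problem. There are a fixed system with one blind agent, a fixed $\varepsilon>0$ and a fixed formula for which deciding $\varepsilon$-robust satisfaction, given only $b$ in binary, is complete for $\Pi_2^{\mathrm{EXP}}=\mathrm{coNEXP}^{\mathrm{NP}}$. Without perturbations, the answer for a fixed system and formula is eventually constant in $b$.

The result follows from an exact characterization. For deterministic coalition strategies and fully informed opponents, the sets of memory bounds at which a formula holds robustly are, up to polynomial rescaling, the unary $\Pi_2^{\mathrm P}$ languages. Under the same assumptions, the general problem with binary $b$ is $\Pi_2^{\mathrm{EXP}}$-complete, with one parameter or with arbitrarily many. With unary $b$ it is $\Pi_2^{\mathrm P}$-hard. All lower bounds also hold for randomized strategies.

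## 1 Introduction

Controllers for stochastic systems have limited memory, and they are designed from models whose probabilities are known only approximately. Berthon et al. [1] recently combined these two limitations in one verification problem. The input is a multi-agent system with uncertain transitions, a PATL formula and a memory bound $b$. The question is whether the formula holds in every instance of the system when each coalition member uses an automaton with $b$ states.

They consider three kinds of uncertainty: an error of at most $\varepsilon$ on every probability, a fixed number of parameters, and an unbounded number of parameters. They state upper bounds for each and leave lower bounds open. Their results suggest that memory is cheap and that the number of parameters governs the complexity.

In this paper, we study the dependence on the memory bound. We fix the system and the formula, and call the set of bounds $b$ at which the formula holds robustly their *memory spectrum*. If the probabilities are known, the spectrum is finite or cofinite. We show that one uncertain distribution makes it as hard to decide as the entire model-checking problem for deterministic strategies.

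| Perturbation | Stated in [1] | $b$ in unary | $b$ in binary |
|---|---|---|---|
| $\varepsilon$-perturbation | in $\Sigma_2^{\mathrm P}$ | $\Pi_2^{\mathrm P}$-hard | $\Pi_2^{\mathrm{EXP}}$-complete |
| Fixed number $\ge1$ of parameters | in $\Sigma_2^{\mathrm P}$ | $\Pi_2^{\mathrm P}$-complete† | $\Pi_2^{\mathrm{EXP}}$-complete |
| Unbounded | in $\Sigma_3^{\mathbb R}$ (randomized) | $\Pi_2^{\mathrm P}$-hard | $\Pi_2^{\mathrm{EXP}}$-complete |

*Table 1: The last two columns are Theorem 9. Our upper bounds assume deterministic coalition strategies and fully informed opponents. Our lower bounds use one blind agent, deterministic or randomized. The entry † assumes a fixed number of agents.*

**Contribution.** We characterize memory spectra up to polynomial rescaling (Theorem 7), and obtain a single system whose spectrum is $\Pi_2^{\mathrm{EXP}}$-complete (Corollary 8). When the system is part of the input, one reachability operator suffices for the bounds in Table 1 (Theorem 9).

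Consequently, for the problem as defined in [1], the two $\Sigma_2^{\mathrm P}$ bounds are false if $b$ is given in binary. They imply a collapse of the polynomial hierarchy if $b$ is given in unary. Section 8 explains the discrepancy. It also shows that the reachability problem for deterministic strategies drops to NEXP if an exponentially small error is tolerated.

The idea is to read the bias of a coin as a universally quantified string, of which an automaton with $b$ states can test $b^{\Omega(1)}$ digits. Two further arguments are needed. One shows that random memory updates cannot save a single state in our systems. The other shows that, when all probabilities are perturbed independently, the worst cases still form a one-dimensional family.

## 2 Related work

**Strategic logics with bounded memory.** Vester [2] studies ATL with automata-based strategies and a unary memory bound. Belardinelli et al. [3] show that PATL with deterministic memoryless strategies and imperfect information is $\Delta_2^{\mathrm P}$-complete. He et al. [4] obtain $\mathrm P^{\mathrm{NEXP}}$-completeness for ATL with imperfect information on succinctly described systems. Our systems are explicit, and can even be fixed.

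**Interval and parametric models.** Reachability in interval Markov chains is polynomial [5], and extremal interval models are found by ordering successors by value [6]. We use that ordering principle in Section 6. Parameter synthesis for reachability is in NP with a fixed number of parameters, and most variants are $\exists\mathbb R$-complete in general [7]. Encoding many Boolean values in one real gives NP-hardness for univariate PCTL synthesis [8] and for bilevel linear programs with one leader variable [9].

**Robust strategy synthesis.** Suilen and Pérez [10] prove that the existence of one randomized controller that succeeds against all transition functions in a polytope is $\exists\forall\mathbb R$-complete, for a unary memory bound. This is the opposite quantifier order to that of [1]. The bounds of [3, 7, 8, 10] quoted here all lie within PSPACE. We know of no earlier $\Pi_2^{\mathrm{EXP}}$ lower bound in this setting.

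**Probabilistic automata and spectra.** Testing equality of strings by a squared difference is standard in undecidability proofs for probabilistic automata. Rote [11] gives the history and proves undecidability for fixed transition matrices. The passage from weighted to probabilistic automata goes back to Turakainen [12], and the use of such automata for blind planning to Madani et al. [13]. Section 5 builds on these ideas. Theorem 7 is modelled on the characterization of first-order spectra by Jones and Selman [14].

## 3 Preliminaries

**Stochastic systems.** A *system* has finite sets of agents $\mathrm{Ag}$, actions and labelled states. It specifies the legal actions and the observation of each agent at each state, and a distribution $P(q,a,\cdot)$ for each state $q$ and legal joint action $a$. We call this distribution a *row*. An agent is *blind* if its observation is constant and all actions are always legal.

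**Strategies.** A *$b$-bounded strategy* is a scheduler $(Q,\mathit{act},\Delta,\mathit{start})$ with $|Q|=b$ modes. Its three functions choose an action, the next mode and the initial mode, using the current observation and, for the first two, the current mode. They may randomize. The strategy is *deterministic* if none of them does. Unused modes can be added, so a $b$-bounded strategy is also $(b+1)$-bounded.

**Probabilistic ATL.** Formulas are built from atomic propositions, Boolean connectives and operators $\langle\!\langle C\rangle\!\rangle^{\bowtie d}\chi$, where $\chi$ is $\mathbf X\varphi$, $\varphi\,\mathbf U\,\varphi'$ or $\varphi\,\mathbf R\,\varphi'$. Such an operator holds under $\models_b$ if the agents in $C$ have $b$-bounded strategies that give $\chi$ probability $\bowtie d$ against all strategies of the other agents. As in the proofs of [1], these opponents have unbounded memory and see the history of states. Our lower bounds have no opponents, so this convention does not affect them.

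**Complexity.** A language $K$ is in $\Pi_2^{\mathrm{EXP}}$ if there are $K'\in\mathrm{NP}$ and $e\ge1$ such that

$$z\in K\iff \forall u\in\{0,1\}^{n(z)}:\ (z,u)\in K', \tag{1}$$

where $n(z)=2^{|z|^e+e}$. Taking $n(z)=|z|^e+e$ instead defines $\Pi_2^{\mathrm P}$. Diagonalization gives $\Pi_2^{\mathrm{EXP}}\not\subseteq\Sigma_2^{\mathrm P}$. All reductions are polynomial-time many-one reductions.

**Series.** A *series* is a function $f:\Sigma^*\to\mathbb Z$ of the form
$$f(a_1\cdots a_l)=\mathbf uM_{a_1}\cdots M_{a_l}\mathbf v,$$
with integer vectors and matrices. Series are closed under pointwise sums, differences and products [15]. They include the characteristic functions of regular languages. For a morphism $\mu$ and an integer $D\ge2$, they include $|\mu(w)|$, $D^{|\mu(w)|}$, and the number written $\mu(w)$ in base $D$, possibly with a fixed prefix or suffix.

By taking direct sums, finitely many series can share $\mathbf u$ and the matrices $M_a$. These can also be made nonnegative: split them into positive and negative parts, and use
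$$(\mathbf u^+,\mathbf u^-),\qquad \begin{pmatrix}M_a^+&M_a^-\\M_a^-&M_a^+\end{pmatrix},\qquad \begin{pmatrix}\mathbf v\\-\mathbf v\end{pmatrix}.$$

## 4 Robustness and Memory Spectra

In a *parametric system*, transition probabilities are polynomials over $\mathbb Q$ in real parameters, subject to polynomial constraints. Exponents are written in unary. A valuation is *well-defined* if it satisfies the constraints and makes every row a distribution.

The *$\varepsilon$-approximated* system of a nominal system admits every transition function that differs from the nominal one by at most $\varepsilon$ in each entry. This includes the entries that are nominally zero.

A *coin system* has one blind agent and one parameter $x\in[0,1]$. The parameter occurs only in two entries of one row, as $\lambda x$ and $\lambda(1-x)$ for a constant $\lambda$.

**Definition.** A parametric system $\mathcal G$ with initial state $\iota$ satisfies $\varphi$ *robustly with memory $b$* if $\mathcal G[\mathit{Val}],\iota\models_b\varphi$ for every well-defined valuation $\mathit{Val}$. The *memory spectrum* $\operatorname{Spec}(\mathcal G,\varphi)$ is the set of all such $b$. Coalition strategies are deterministic unless stated otherwise.

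The model-checking problem of [1, Section 6] is to decide whether $b\in\operatorname{Spec}(\mathcal G,\varphi)$.

**Proposition 1.** *If $\mathcal G$ has no parameters, then $\operatorname{Spec}(\mathcal G,\varphi)$ is finite or cofinite.*

*Proof.* We show by induction that the set of states satisfying a formula is eventually constant in $b$. Atoms and Boolean connectives are immediate. For a coalition operator, once the sets of its subformulas have stabilized, its own set can only grow with $b$. There are finitely many states, so it stabilizes too. ∎

Our lower bounds use only the formulas
$$\psi_1=\langle\!\langle \mathrm{Ag}\rangle\!\rangle^{<1/2}\,\mathbf F g_1,\qquad \psi_2=\langle\!\langle \mathrm{Ag}\rangle\!\rangle^{>1/2}\,\mathbf F g_2,\qquad \psi_1\to\psi_2 .$$

## 5 Coin Systems

We construct a coin system in which we prescribe, for every $b$, the values of $x$ at which $\psi_1$ and $\psi_2$ hold.

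For $s\in\{0,1\}^*$, let $N(s)$ be the integer with binary digits $s$, and let $0.s=N(s)/2^{|s|}$. Define the open interval
$$J(s)=\bigl(0.s-2^{-|s|},\ 0.s+2^{-|s|}\bigr).$$
A *family* is a set $R\subseteq\mathbb N_+\times\{0,1\}^*$ such that $\{1^n0s:(n,s)\in R\}$ is in NP and $|s|$ is polynomially bounded in $n$ on $R$.

Throughout Sections 5 and 6, fix families $R_1,R_2$ and rationals $y_0,y_1\in[0,1]$, and put $y(x)=y_0+(y_1-y_0)x$.

### Certificates

The agent will prove that $(n,s)\in R_i$ by playing a word.

**Lemma 2.** *There are an alphabet $\Sigma\supseteq\{\alpha,\tau,\beta\}$, a strictly increasing polynomial $p\in\mathbb N[n]$, a morphism $\pi:\Sigma^*\to\{0,1\}^*$ and languages*
$$V_1,V_2\subseteq\alpha\tau\alpha\tau\beta\,(\Sigma\setminus\{\alpha,\tau,\beta\})^*$$
*with the following properties. The morphism $\pi$ erases $\alpha,\tau,\beta$ and maps every letter to at most one bit. For $i=1,2$:*

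- *(a) $\{(|w|+1,\pi(w)):w\in V_i\}=\{(p(n),s):(n,s)\in R_i\}$;*
- *(b) $V_i$ is the zero set of a series $E_i:\Sigma^*\to\mathbb N$;*
- *(c) deleting a nonempty factor from a word of $V_i$ never gives a word of $V_i$.*

The words of $V_i$ are square computation tables, written row by row. Appendix A.1 gives the proof.

### Scores

For $w\in\Sigma^*$, write $m=|\pi(w)|$ and $N=N(\pi(w))$, and define
$$S_x(w)=1-\bigl(2^my(x)-N\bigr)^2=f_0(w)+f_1(w)\,x+f_2(w)\,x^2 .$$
Then $S_x(w)\le1$, and $S_x(w)>0$ if and only if $y(x)\in J(\pi(w))$. Since $|2^my_0-N|\le2^m$, we have
$$f_0(w)\le1,\qquad f_1(w)\le2\cdot4^{|w|},\qquad f_2(w)\le0. \tag{2}$$

Each $f_j$ is a linear combination of the series $1$, $4^m$, $2^mN$ and $N^2$, with coefficients polynomial in $y_0,y_1$. Choose nonnegative $\mathbf u$ and $(M_a)$ shared by these four series and by $16^{|w|}E_i(w)$ for $i=1,2$. Call the weighted graph given by the matrices $M_a$ the *core*.

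We build a weighted automaton from four states $\iota,c,h,t$ and three copies of the core, numbered $0,1,2$. Its initial state is $\iota$. Besides the edges inside the copies, it has these edges:

| From | Letter | To | Weight |
|---|---|---|---|
| $\iota$ | any $a\in\Sigma$ | copy 0 | the vector $\mathbf uM_a$ |
| $\iota$ or $h$ | $\alpha$ | $c$ | $1$ |
| $c$ | $\tau$ | $h$ | $x$ |
| $c$ | $\tau$ | $t$ | $1-x$ |
| $h$ | $\alpha$ | copy 1 | the vector $\mathbf u$ |
| $h$ | $\beta$ | copy 2 | the vector $\mathbf u$ |

There are two vectors of final weights, $\eta_1$ and $\eta_2$. On copies 0, 1 and 2, the vector $\eta_i$ is chosen so that the core computes, respectively,
$$f_0(w)-2\cdot16^{|w|}E_i(w),\qquad f_1(w),\qquad f_2(w).$$
Set $\eta_i(\iota)=-1$ and $\eta_i(c)=\eta_i(h)=\eta_i(t)=0$. Only the final weights depend on $y_0,y_1$. They are polynomials in $y_0,y_1$, hence uniformly bounded.

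Let $A_a$ be the transition matrices of this automaton, and let $W_{i,x}(w)$ be the weight of $w$ with final vector $\eta_i$.

**Lemma 3.** *Let $x\in[0,1]$. If $w\in V_i$, then $W_{i,x}(w)=S_x(w)$. Otherwise $W_{i,x}(w)\le-(|w|+1)$.*

*Proof.* A word of $V_i$ enters copy 1 once, with weight $x$, after $\alpha\tau\alpha$. It enters copy 2 once, with weight $x^2$, after $\alpha\tau\alpha\tau\beta$. The $f_j$ depend only on $\pi(w)$, so they are unaffected by these prefixes. Since $E_i(w)=0$, the total weight is $S_x(w)$.

The empty word has weight $-1$. For any other $w\notin V_i$ we have $E_i(w)\ge1$. The weight at $h$ always lies in $[0,1]$, and copy 1 is entered at most $|w|$ times. By (2),
$$W_{i,x}(w)\le1+2|w|\,4^{|w|}-2\cdot16^{|w|}\le-(|w|+1).\qquad∎$$

### The system

Call the states of the automaton *working* states. Add two states $g_1,g_2$, each labelled by its name, and call all states so far *live*. Add a set $Z$ of absorbing sinks, with $|Z|$ one less than the number of live states. The actions are the letters of $\Sigma$ and a stop action $\dashv$, for which we put $A_\dashv=0$.

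Let $\kappa(h)=\kappa(t)=1/8$, and $\kappa(q)=1/2$ for every other working state. For working states $q,q'$ and a small rational $\lambda>0$, define
$$
\begin{aligned}
P_x(q,a,q')&=\lambda A_a(q,q'),\\
r_i(q,a)&=\kappa(q)-\lambda\sum_{q'}A_a(q,q')\kappa(q')+[a={\dashv}]\,(-1)^i\lambda\,\eta_i(q),\\
P_x(q,a,g_i)&=\tfrac43\,r_i(q,a)-\tfrac23\,r_{3-i}(q,a).
\end{aligned}
$$
From $g_i$, every action leads to $g_{3-i}$ with probability $1/2$. In each row of a live state, the remaining probability is spread evenly over $Z$.

Fix a rational $\varepsilon$ with $0<\varepsilon\le1/(4|Z|)$. As $\lambda\to0$, we have $r_i(q,a)\to\kappa(q)$ and $P_x(q,a,g_i)\to\frac23\kappa(q)$. We can therefore fix $\lambda\le\varepsilon$, independently of $x,y_0,y_1$, such that all working states $q$ and actions $a$ satisfy
$$P_x(q,a,g_i)\ge\tfrac1{16},\qquad P_x(q,a,Z)\ge\tfrac14,\qquad r_i(q,a)\ge\tfrac14\ \text{ if }q\notin\{h,t\}. \tag{3}$$
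Because $\kappa(h)=\kappa(t)$, the number $r_i(c,\tau)$ does not depend on $x$. So we have defined a coin system, which we call $\mathcal C$. For fixed families, it is computable from $y_0,y_1$ in polynomial time.

For an infinite action sequence $\omega$, let $v_{i,x}(q,\omega)$ be the probability of reaching $g_i$ from $q$. It equals $1$ at $g_i$, $1/2$ at $g_{3-i}$ and $0$ on $Z$. Since
$$P_x(q,a,g_i)+\tfrac12P_x(q,a,g_{3-i})=r_i(q,a),$$
every working state satisfies
$$v_{i,x}(q,a\omega)-\kappa(q)=\lambda\sum_{q'}A_a(q,q')\bigl(v_{i,x}(q',\omega)-\kappa(q')\bigr)+[a={\dashv}]\,(-1)^i\lambda\,\eta_i(q).$$
The matrices $\lambda A_a$ have row sums at most $3/4$, so iterating gives
$$
v_{i,x}(\iota,\omega)=
\begin{cases}
\frac12+(-1)^i\lambda^{|w|+1}W_{i,x}(w)&\text{if $\omega$ begins with $w{\dashv}$, where $w\in\Sigma^*$},\\[2pt]
\frac12&\text{if $\dashv$ does not occur in $\omega$}.
\end{cases} \tag{4}
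$$
The same recurrence and (3) give
$$v_{i,x}(t,\omega)=\tfrac18,\qquad v_{i,x}(q,\omega)\ge\tfrac14\quad\text{for live }q\notin\{h,t\}. \tag{5}$$

A randomized strategy with $b$ modes can play certificates of any length with positive probability. The next lemma shows that this does not help.

**Lemma 4.** *Let $x\in[0,1]$, $b\ge1$ and $i\in\{1,2\}$. For deterministic strategies, and also for randomized ones,*
$$\mathcal C[x],\iota\models_b\psi_i\iff y(x)\in U_i(b),\qquad\text{where}\quad U_i(b)=\bigcup_{(n,s)\in R_i,\ p(n)\le b}J(s).$$

*Proof.* If $y(x)\in U_i(b)$, Lemmas 2(a) and 3 give $w\in V_i$ with $|w|+1\le b$ and $W_{i,x}(w)>0$. A deterministic strategy plays $w{\dashv}$ with one mode per letter. By (4), it witnesses $\psi_i$.

Suppose now that $y(x)\notin U_i(b)$, and fix any randomized $b$-bounded strategy. As the agent is blind, its modes and actions evolve independently of the states. Let $\theta(m,a,m')$ be the probability of playing $a$ in mode $m$ and moving to mode $m'$.

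A *trace* of length $l$ is a sequence $\rho=m_0a_0m_1\cdots a_{l-1}m_l$ whose word $w_\rho=a_0\cdots a_{l-1}$ lies in $\Sigma^*$. The probability of following $\rho$ and then stopping is
$$\Pr(\rho)=\mathit{start}(m_0)\cdot\prod_{j<l}\theta(m_j,a_j,m_{j+1})\cdot\mathit{act}(m_l)(\dashv).$$
By (4), it suffices to show that
$$\sum_\rho\Pr(\rho)\,\lambda^{|w_\rho|+1}\,W_{i,x}(w_\rho)\le0. \tag{6}$$
This sum converges absolutely, because $\sum_\rho\Pr(\rho)\le1$ and (4) bounds the remaining factor by $1/2$ in absolute value.

Consider a trace $\rho$ whose term is positive. By Lemma 3, $w_\rho\in V_i$ and $y(x)\in J(\pi(w_\rho))$. Since $y(x)\notin U_i(b)$, we have $|w_\rho|+1>b$, so some mode repeats in $\rho$. Delete one cycle and *charge* $\rho$ to the resulting trace $\rho'$. The probability of $\rho$ is $\Pr(\rho')$ times the product of $\theta$ along the cycle. By Lemma 2(c), $w_{\rho'}\notin V_i$.

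Fix such a trace $\rho'$, of length $l$. A cycle can be inserted at $l+1$ positions. At each position, the cycles of a given length $j$ have total probability at most 1. Since $W_{i,x}\le1$ and $\lambda\le1/2$, the terms charged to $\rho'$ sum to at most
$$(l+1)\Pr(\rho')\sum_{j\ge1}\lambda^{l+j+1}\le(l+1)\Pr(\rho')\,\lambda^{l+1}.$$
By Lemma 3, the term of $\rho'$ itself is at most $-(l+1)\Pr(\rho')\lambda^{l+1}$. Every positive term is charged to some trace, so (6) follows. ∎

## 6 From Coins to ε-Perturbations

An $\varepsilon$-perturbation can change every entry and create new edges, whereas the margins in (4) are as small as $2^{-\Omega(b)}$. We therefore place the systems $\mathcal C[x]$ on the boundary of the set of perturbations, in such a way that every other perturbation makes both goals at least as likely as some $\mathcal C[x]$ does.

Define a nominal system from $\mathcal C[0]$ as follows. In every row of a live state, add $\varepsilon$ to the entry of each live state other than $t$, and subtract $\varepsilon$ from the entry of each sink. The choice of $|Z|$ preserves row sums. Entries stay nonnegative, since each sink had probability at least $1/(4|Z|)\ge\varepsilon$. Let $\mathcal N_\varepsilon$ be the $\varepsilon$-approximated system of this nominal system.

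**Lemma 5.** *Every $\mathcal C[x]$ is an instance of $\mathcal N_\varepsilon$. For every instance $P'$ of $\mathcal N_\varepsilon$ there is $x\in[0,1]$ such that the reachability probabilities $v'_i$ of $P'$ satisfy*
$$v'_i(q,\omega)\ge v_{i,x}(q,\omega)\qquad\text{for all }i,q,\omega.$$
*Consequently, $\mathcal N_\varepsilon$ and $\mathcal C$ have the same spectrum for $\psi_2$, and the same spectrum for $\psi_1\to\psi_2$, with deterministic or randomized strategies.*

*Proof.* For the first claim, only the entries of $h$ and $t$ in the row $(c,\tau)$ need checking. Their nominal values are $\varepsilon$ and $\lambda$, and their values in $\mathcal C[x]$ are $\lambda x$ and $\lambda(1-x)$. Both differences are at most $\varepsilon$, because $\lambda\le\varepsilon$.

Now let $P'$ be any instance. In every row of a live state $q$,
$$P'(q,a,q')\ge P_0(q,a,q')\ \text{ for live }q'\ne t,\qquad P'(q,a,Z)\le P_0(q,a,Z). \tag{7}$$
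Choose $x=\min\{1,P'(c,\tau,h)/\lambda\}$. Fix $i$ and write $v=v_{i,x}$. For a row $(q,a)$ of a live state, put $D(q')=P'(q,a,q')-P_x(q,a,q')$. We claim that
$$\sum_{q'\text{ live}}D(q')\,v(q',\omega)\ge0\qquad\text{for every }\omega. \tag{8}$$

By (7) and the choice of $x$, we have $D(q')\ge0$ for all live $q'\neq t$. If $(q,a)\ne(c,\tau)$ or $x=1$, then $P_x(q,a,t)=0$. So $D(t)\ge0$ as well, and (8) holds.

Otherwise $D(h)=0$, and by (5) the sum in (8) equals
$$\sum_{q'\text{ live},\ q'\ne h,t}D(q')\Bigl(v(q',\omega)-\frac18\Bigr)+\frac18\sum_{q'\text{ live}}D(q').$$
The first sum is nonnegative by (5), and the second by the bound on $Z$ in (7). This proves (8).

Let $\delta=\sup_{q,\omega}\bigl(v(q,\omega)-v'_i(q,\omega)\bigr)$. The difference is zero at $g_i$ and nonpositive on $Z$, so $0\le\delta\le1$. At any other live state, (8) and the fact that $v$ vanishes on $Z$ give
$$v(q,a\omega)-v_i'(q,a\omega)\le\sum_{q'}P'(q,a,q')\bigl(v(q',\omega)-v'_i(q',\omega)\bigr)\le\tfrac{15}{16}\,\delta.$$
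The last step uses $P'(q,a,g_i)\ge P_0(q,a,g_i)\ge1/16$. Hence $\delta=0$.

Finally, a blind strategy induces the same distribution on action sequences in every instance. So each of $\psi_2$ and $\neg\psi_1$ carries over from $\mathcal C[x]$ to $P'$. Together with the first claim, this gives the equality of spectra. ∎

## 7 Robust Model Checking of PATL

We first state the upper bound, which is proved in Appendix A.2.

**Proposition 6.** *Consider deterministic coalition strategies and fully informed opponents. Let $\mathcal G$ have $k$ parameters, and let $B=(|\mathcal G|+|\varphi|)\,b^{|\mathrm{Ag}|}$. Whether $b\notin\operatorname{Spec}(\mathcal G,\varphi)$ can be decided in nondeterministic time $B^{O(k+1)}$ with an NP oracle.*

We can now characterize memory spectra. Say that $(\mathcal G,\varphi)$ *represents* $L\subseteq\mathbb N_+$ if, for some nonconstant polynomial $p\in\mathbb N[n]$,
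$$L=\{n:\ p(n)\in\operatorname{Spec}(\mathcal G,\varphi)\}.$$

**Theorem 7.** *For deterministic coalition strategies and fully informed opponents, the following are equivalent for $L\subseteq\mathbb N_+$:*

1. *$\{1^n:n\in L\}\in\Pi_2^{\mathrm P}$.*
2. *Some parametric system and PATL formula represent $L$.*
3. *A coin system and the formula $\psi_1\to\psi_2$ represent $L$.*
4. *For some rational $\varepsilon>0$, an $\varepsilon$-approximated system with one blind agent and the formula $\psi_1\to\psi_2$ represent $L$.*

*The systems in 3 and 4 can be chosen so that allowing randomized strategies leaves their spectra unchanged.*

*Proof.* Each of 3 and 4 implies 2. For a fixed system and formula, the time bound in Proposition 6 is polynomial in $b$, so 2 implies 1.

Assume 1. There are a polynomial $r$ and $K'\in\mathrm{NP}$ such that $n\in L$ if and only if $(1^n,u)\in K'$ for all $u\in\{0,1\}^{r(n)}$. For such $u$, let $s(n,u)=1^n0u1$. Then $J(s(n,u))$ is the interior of the set of reals in $[0,1]$ whose binary expansion begins with $1^n0u$. The strings $1^n0u$ form a prefix code, so these intervals are pairwise disjoint.

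With $n$ and $u$ ranging as above, take the families
$$
\begin{aligned}
R_1&=\{(n,s(n,u))\},\\
R_2&=\{(n,s(n,u)):(1^n,u)\in K'\}\ \cup\ \{(n+1,s(n,u))\},
\end{aligned}
$$
and let $y(x)=x$. By Lemma 4, $b\in\operatorname{Spec}(\mathcal C,\psi_1\to\psi_2)$ if and only if $U_1(b)\subseteq U_2(b)$.

Let $b=p(n)$. Both unions contain all intervals $J(s(n',u))$ with $n'<n$, and neither meets those with $n'>n$. For $n'=n$, the first contains all the intervals, and the second contains exactly those with $(1^n,u)\in K'$. So the inclusion holds if and only if $n\in L$. This proves 3, and Lemma 5 gives 4. Both lemmas also cover randomized strategies. ∎

**Example.** There is one $\varepsilon$-approximated system in which $\psi_1\to\psi_2$ holds robustly with memory $p(n)$ exactly when $n$ is prime. By Proposition 1, the truth value is nevertheless eventually constant in each individual instance of that system.

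**Corollary 8.** *There are a fixed coin system and a fixed $\varepsilon$-approximated system with one blind agent whose spectra for $\psi_1\to\psi_2$, written in binary, are $\Pi_2^{\mathrm{EXP}}$-complete. This holds for deterministic and for randomized strategies.*

*Proof.* By padding, some $\Pi_2^{\mathrm{EXP}}$-complete language $K$ is decided in $\Pi_2$-time $2^{O(|z|)}$. Let $L$ consist of the integers with binary expansion $1z$ for $z\in K$. Its unary version is in $\Pi_2^{\mathrm P}$, so Theorem 7 applies. The map $z\mapsto p(N(1z))$ reduces $K$ to the spectrum. Membership follows from Proposition 6. ∎

The spectrum of $\psi_2$ alone is upward closed, so this formula is trivial on any fixed system. It is hard as soon as the probabilities belong to the input.

**Theorem 9.** *For deterministic coalition strategies and fully informed opponents, robust model checking of PATL is:*

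- *(a) $\Pi_2^{\mathrm{EXP}}$-complete when $b$ is given in binary;*
- *(b) $\Pi_2^{\mathrm P}$-hard when $b$ is given in unary, and $\Pi_2^{\mathrm P}$-complete if in addition the numbers of agents and parameters are bounded by positive constants.*

*Both lower bounds hold for the formula $\psi_2$ and fixed sets of states and actions. They hold on coin systems, and on $\varepsilon$-approximated systems with one blind agent and a fixed $\varepsilon>0$. They also hold for randomized strategies.*

*Proof.* The upper bounds follow from Proposition 6. With binary $b$, the quantity $B^{O(k+1)}$ is exponential in the input length, even when $k$ and $|\mathrm{Ag}|$ are unbounded. Under the restrictions in (b), it is polynomial.

For the lower bounds, fix a complete language $K$ in the form (1), with $n(z)$ exponential for (a) and polynomial for (b). Use the prefix code $\bar z=1^{|z|}0z$. Let $R_1=\emptyset$, and let $R_2$ contain, for every $z$:

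- the pairs $(n(z),\ \bar z\,01\,u)$ with $|u|=n(z)$ and $(z,u)\in K'$;
- the pair $(n(z),\ \bar z\,10\,0^{n(z)})$.

These families fix the states, the actions, $\varepsilon$ and $p$. On input $z$, the reduction outputs $\mathcal C$ or $\mathcal N_\varepsilon$ with
$$y_0=0.\bar z01,\qquad y_1=0.\bar z10,\qquad b=p(n(z)).$$
The bound $b$ has polynomial length in the relevant encoding. By Lemmas 4 and 5, $\psi_2$ holds robustly if and only if $[y_0,y_1]\subseteq U_2(b)$.

The intervals belonging to $z$ lie inside $(0.\bar z,\ 0.\bar z+2^{-|\bar z|})$, as does $[y_0,y_1]$. These ranges are disjoint for distinct inputs, so other inputs do not contribute.

The possible centres for $z$ form a grid on $[y_0,y_1]$ whose mesh equals the radius of the open intervals. Together the intervals cover $[y_0,y_1]$, and each grid point is covered only by its own interval. The interval at $y_1$ is always present. Hence the inclusion holds if and only if $(z,u)\in K'$ for every $u$, that is, if and only if $z\in K$. ∎

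## 8 Discussion

**The bounds of [1].** That paper makes $b$ part of the input without specifying its encoding. For binary $b$, Theorem 9 rules out its $\Sigma_2^{\mathrm P}$ bounds unconditionally. Its $\Sigma_3^{\mathbb R}$ bound would then give $\Pi_2^{\mathrm{EXP}}=\mathrm{PSPACE}$. Its proofs fit a unary encoding, and there the $\Sigma_2^{\mathrm P}$ bounds would give $\Pi_2^{\mathrm P}=\Sigma_2^{\mathrm P}$.

The unary discrepancy comes from the order of quantifiers. The definition in [1] chooses the valuation before the strategy, while its decision procedure guesses the strategy first. Our theorems concern the definition. We do not claim them for the variant in which one strategy must work for all valuations.

**The role of precision.** For binary $b$, our reductions use doubly exponentially small margins. The next result, proved in Appendix A.3, shows that singly exponential margins would not suffice for Theorem 9(a) with one reachability operator, unless $\Pi_2^{\mathrm{EXP}}=\mathrm{NEXP}$.

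**Proposition 10.** *Consider deterministic coalition strategies and fully informed opponents. Let the input be a parametric system, a formula $\langle\!\langle C\rangle\!\rangle^{>d}\mathbf Fg$ with $g$ atomic, a bound $b$ and a rational $0<\gamma\le d$, with $b$ and $\gamma$ in binary. There is a nondeterministic exponential-time algorithm that accepts if the formula holds robustly, and rejects if it does not hold robustly even with threshold $d-\gamma$.*

## 9 Conclusion

Uncertainty changes how PATL formulas depend on memory. A spectrum is finite or cofinite when the probabilities are known. With one uncertain distribution, it can represent any unary $\Pi_2^{\mathrm P}$ language. For deterministic strategies, fully informed opponents and a binary memory bound, all three kinds of perturbation give the same complexity, and a fixed system with a fixed formula already attains it.

For randomized strategies we have proved lower bounds, but no general matching upper bound. We have also not determined the exact complexity for a unary memory bound with unboundedly many parameters.

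## References

1. R. Berthon, J.-P. Katoen, M. Mittelmann, A. Murano. Verification of Robust Multi-Agent Systems. AAMAS 2026. arXiv:2602.13405.
2. S. Vester. Alternating-time temporal logic with finite-memory strategies. 2013. arXiv:1307.4476.
3. F. Belardinelli, W. Jamroga, M. Mittelmann, A. Murano. Strategic Abilities of Forgetful Agents in Stochastic Environments. KR 2023.
4. Y. He, M. Mittelmann, A. Murano, M. Thielscher. The Complexity of Verifying Strategic Abilities in Succinct Multiagent Systems. 2026. arXiv:2610.18249.
5. T. Chen, T. Han, M. Kwiatkowska. On the complexity of model checking interval-valued discrete time Markov chains. *Inf. Process. Lett.* 113, 2013.
6. R. Givan, S. Leach, T. Dean. Bounded-parameter Markov decision processes. *Artif. Intell.* 122, 2000.
7. S. Junges, J.-P. Katoen, G. A. Pérez, T. Winkler. The complexity of reachability in parametric Markov decision processes. *J. Comput. Syst. Sci.* 119, 2021.
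8. C. Baier, C. Hensel, L. Hutschenreiter, S. Junges, J.-P. Katoen, J. Klein. Parametric Markov chains: PCTL complexity and fraction-free Gaussian elimination. *Inf. Comput.* 272, 2020.
9. N. Sugishita, M. Carvalho. Complexity of Bilevel Linear and Bilevel Pricing Problems with a Single Upper-Level Variable. arXiv:2510.21126.
10. M. Suilen, G. A. Pérez. The Complete Computational Complexity of Discounted Robust Markov Decision Processes. 2026. arXiv:2612.22698.
11. G. Rote. Probabilistic Finite Automaton Emptiness is Undecidable for a Fixed Automaton. arXiv:2412.05198.
12. P. Turakainen. Generalized automata and stochastic languages. *Proc. Amer. Math. Soc.* 21, 1969.
13. O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.* 147, 2003.
14. N. D. Jones, A. L. Selman. Turing machines and the spectra of first-order formulas. *J. Symb. Log.* 39, 1974.
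15. J. Berstel, C. Reutenauer. *Noncommutative Rational Series with Applications.* Cambridge University Press, 2011.
16. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
17. C. Baier, J.-P. Katoen. *Principles of Model Checking.* MIT Press, 2008.
18. M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems.* Springer, 1984.
19. E. Solan. Continuity of the value of competitive Markov decision processes. *J. Theor. Probab.* 16, 2003.
20. S. K. S. Frederiksen, P. B. Miltersen. Approximating the value of a concurrent reachability game in the polynomial time hierarchy. ISAAC 2013.

## A Appendix

### A.1 Proof of Lemma 2

Since $R_1$ and $R_2$ are families, there are a deterministic one-tape machine and a polynomial $T(n)=n^e+e$, with $e\ge2$, such that:

- Inputs have the form $\triangleright_i\circ^n s\,v$. Here $\triangleright_i$ is a left end marker, $n\ge1$, $s\in\{0,1\}^*$, and the witness $v$ uses a separate alphabet.
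- Such an input is accepted only if $(n,s)\in R_i$.
- If $(n,s)\in R_i$, then for some $v$ the input has length at most $T(n)$ and is accepted within $T(n)-2$ steps.

Write a configuration as a word in which one letter also carries the control state. An accepting configuration is its own successor. In this proof, a *row* is a two-track word of one of three kinds:

- A *first row* has a filler $\bot$ throughout its upper track. Its lower track is an initial configuration, padded with blanks.
- An *inner row* has a configuration on its upper track and the successor configuration, of the same length, on its lower track.
- A *last row* has an accepting configuration on its upper track and $\bot$ throughout its lower track.

Each kind forms a regular language. Let $\Sigma$ consist of the two-track letters and $\alpha,\tau,\beta,\#$. Let $\mathit{Reg}_i$ be the regular language of words
$$w=\alpha\tau\alpha\tau\beta\ \#r_1\#r_2\#\cdots\#r_l\#$$
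in which $r_1$ is a first row with marker $\triangleright_i$, $r_l$ is a last row, and the other rows are inner.

Let $\mathrm{up}$ and $\mathrm{low}$ be the morphisms that keep $\#$, project two-track letters to the corresponding track, and erase $\bot,\alpha,\tau,\beta$. If row $r_j$ has tracks $H_j$ (upper) and $L_j$ (lower), then
$$\mathrm{up}(w)\#=\#\#H_2\#\cdots\#H_l\#\#,\qquad \#\mathrm{low}(w)=\#\#L_1\#\cdots\#L_{l-1}\#\#.$$
These strings are equal exactly when $H_{j+1}=L_j$ for all $j$. In that case, all rows have the same length and describe an accepting computation.

Letters of the first row are recognized by their upper symbol $\bot$. Let $\mathrm{wd}(w)$ count these letters, and let $n(w)$ count those with tape symbol $\circ$. Let $\pi$ map those with tape symbol 0 or 1 to that bit, and erase all other letters. Let $\mathrm{num}$ read a string as a number in a sufficiently large base, using nonzero digits, so that it is injective. Define
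$$
\begin{aligned}
E_i(w)={}&[w\notin\mathit{Reg}_i]+\bigl(\mathrm{num}(\mathrm{up}(w)\#)-\mathrm{num}(\#\mathrm{low}(w))\bigr)^2\\
&+\bigl(\mathrm{wd}(w)-T(n(w))\bigr)^2+\bigl(|w|_\#-1-T(n(w))\bigr)^2 .
\end{aligned}
$$
This is a series with values in $\mathbb N$. Let $V_i$ be its zero set, which gives (b).

A word of $V_i$ describes an accepting computation with exactly $T(n)$ rows of length $T(n)$. Every pair in $R_i$ has such a computation. This gives (a), with $p(n)=T(n)^2+T(n)+7$.

For (c), suppose that $w'\in V_i$ is obtained from $w\in V_i$ by deleting a nonempty factor. Both words contain exactly five letters from $\{\alpha,\tau,\beta\}$, so the factor lies after the common prefix $\alpha\tau\alpha\tau\beta$.

Consider the first and last rows of $w'$, each together with its two delimiters $\#$. These blocks share at most one position, so the point of deletion is not strictly inside both. Hence $w$ and $w'$ have the same first row or the same last row. Both tables are square, so $|w|=|w'|$, a contradiction. ∎

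### A.2 Proof of Proposition 6

We use the following result on sample points [16, Chapter 13].

**Fact.** *Let $\mathcal P$ be a finite set of integer polynomials in $k\ge1$ variables, of degree at most $D\ge2$ and with coefficients of at most $H$ bits. In time $(|\mathcal P|D)^{O(k)}H^{O(1)}$ one can compute a set of points that realizes every realizable sign condition on $\mathcal P$. Each point has the form*
$$\bigl(F_1(\vartheta)/F_0(\vartheta),\dots,F_k(\vartheta)/F_0(\vartheta)\bigr),$$
*where $\vartheta$ is a specified real root of a polynomial $F$. The univariate integer polynomials $F,F_0,\dots,F_k$ have degree $D^{O(k)}$ and coefficients of $(H+\log|\mathcal P|)D^{O(k)}$ bits.*

We may assume $k\ge1$ by adding an unused parameter.

**Fixing strategies.** Deterministic $b$-bounded strategies for a coalition yield a product MDP with at most $B$ states, whose nonzero entries are entries of $\mathcal G$. For an until objective, the least and greatest probabilities are attained by deterministic memoryless policies of this MDP [17, Section 10.6]. The opponents can implement these policies, since each of them can compute all modes from the history of states. Release objectives are complements of until objectives, and next objectives involve only one step.

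**Small counterexamples.** Fix the following data:

- a coalition operator of $\varphi$, with threshold $d$, and a starting state;
- the sets of states satisfying its immediate subformulas;
- the coalition's strategies and a deterministic memoryless policy of the product;
- the set of entries of $\mathcal G$ that vanish.

By Cramer's rule, the resulting probability is a quotient $G_1/G_2$ of integer polynomials in the parameters, with degrees and coefficient lengths $B^{O(1)}$. There are $2^{B^{O(1)}}$ choices of the data.

Let $\mathcal P$ contain $G_2$ and $G_1-dG_2$ for all these choices. Add the entries of $\mathcal G$, the constraint polynomials and the row sums minus one. Clear denominators.

The signs of $\mathcal P$ at a valuation determine whether it is well-defined. By induction on formulas, they also determine which states satisfy each subformula. By the Fact, if some well-defined valuation violates $\varphi$, then one with a description of $B^{O(k+1)}$ bits does. The algorithm guesses this description, with an isolating interval for $\vartheta$. It never constructs $\mathcal P$.

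**Checking the guess.** After substitution, entries are univariate rational functions evaluated at $\vartheta$. Determinants of univariate polynomial matrices and signs at $\vartheta$ can be computed in polynomial time [16]. The algorithm checks that the valuation is well-defined, and labels the states bottom-up.

For each coalition operator and state, it makes one NP query, which includes the guessed description. A witness consists of the coalition's strategies and a worst-case memoryless policy of the product. The verifier computes the values of that policy and checks that they satisfy the Bellman optimality equations.

For maximal until probabilities this proves optimality, because the optimum is the least solution. For minimal ones, the verifier also checks that the values vanish wherever the minimal probability is zero. These states are found by graph search, and with this condition the solution is unique [17, Section 10.6]. Finally, the verifier compares the value with the threshold.

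The algorithm accepts if the initial state is not labelled with $\varphi$. Its running time is $B^{O(k+1)}$. ∎

### A.3 Proof of Proposition 10

We round probabilities multiplicatively, as Solan [19] and Frederiksen and Miltersen [20] do for stochastic games. The tool is [18, Chapter 6, Lemma 3.3]. In a Markov chain with at most $B$ states and a given support, every reachability probability is a quotient of two polynomials in the entries, with nonnegative coefficients and degree at most $B$. Changing each entry by a factor of at most $1+\zeta$ therefore changes this probability by a factor of at most $(1+\zeta)^{2B}$.

Take $B$ as in Proposition 6 and $\zeta=\gamma/(4B)$, so that $(1+\zeta)^{2B}\le1+\gamma$.

By Appendix A.2, if the formula with threshold $d-\gamma$ fails at some valuation, it fails at a valuation $\xi$ with a description of exponential length. Standard bounds for nonzero values of integer polynomials at algebraic numbers [16] give an exponential number $M$, computable from the input, such that every nonzero entry at $\xi$ is at least $2^{-M}$.

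Let $\mathcal Q$ contain the constraint polynomials and the row sums minus one. For every entry $P$ of the system, add the polynomials
$$P\qquad\text{and}\qquad P-(1+\zeta)^{-j}\quad\text{for }0\le j\le\lceil M/\zeta\rceil .$$
This set has exponential size and coefficient length. The algorithm computes sample points for $\mathcal Q$ in exponential time, using the Fact. At every well-defined sample point, it guesses and verifies strategies that meet the threshold $d$, as in Appendix A.2. It accepts if all these checks succeed.

If the formula holds robustly, some run accepts. Conversely, suppose that a run accepts and that $\xi$ as above exists. Some sample point $\xi'$ has the same signs on $\mathcal Q$ as $\xi$. It is therefore well-defined and has the same support. Since $(1+\zeta)^{-\lceil M/\zeta\rceil}\le2^{-M}$, its entries are within a factor $1+\zeta$ of those at $\xi$.

The strategies guessed for $\xi'$ then achieve probability greater than $d/(1+\gamma)\ge d-\gamma$ at $\xi$ against every deterministic memoryless policy of the product, and hence against all opponents. This contradicts the choice of $\xi$. ∎
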